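\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\dt}{\,\mathrm{d}t}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Compatibility and Fr\'echet classes of three bivariate copulas:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Durante, Klement and Quesada-Molina characterized the compatible
triples of bivariate copulas, and their Fr\'echet classes, by writing every
trivariate copula as an integral involving a family of bivariate copulas. We
prove this representation, for all trivariate copulas, without conditional
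distributions and without assuming Sklar's Theorem. The family is given by one
explicit supremum, and is therefore Borel measurable. The two characterizations
and the corresponding bounds follow.
\end{abstract}

\section{Introduction}\label{S:intro}

A classical question about distributions with fixed marginals is whether three
bivariate distribution functions can be the marginals of a single trivariate
one. If they can, they are called \textit{compatible}, and the set of all
solutions is their \textit{Fr\'echet class}. The question goes back to
Dall'Aglio (1959); later accounts are (R\"uschendorf, 1991) and chapter 3 of
(Joe, 1997).

Durante, Klement and Quesada-Molina (2007) treated it in terms of copulas. Their
main theorem says that the trivariate copulas $D$ with marginals $C_{12}$ and
$C_{23}$ are exactly the functions
\begin{equation}\label{E:main}
D(u_1,u_2,u_3)=\int_0^{u_2}
C_t\bigl(\partial_t C_{12}(u_1,t),\partial_t C_{23}(t,u_3)\bigr)\dt,
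\end{equation}
where $\{C_t\}_{t\in[0,1]}$ is a family of bivariate copulas for which the
integrals exist. From it come their criterion for compatibility, their
description of the Fr\'echet class and their bounds.

The difficulty is to find $\{C_t\}$ when $D$ is given. The original proof, which
is also the one in section 3 of (Mroz et al., 2021) and the simplest known to
us, passes from $D$ to a probability measure, disintegrates this measure, and
applies Sklar's Theorem (Sklar, 1959) to each conditional distribution. It is
brief because the work is done by the theorems it quotes. In particular, the
conditional marginals may have atoms, so Sklar's Theorem is needed in its
discontinuous case. That case calls for a further argument, such as interpolation
across the gaps in the ranges of the marginals (Nelsen, 2006, Lemma 2.3.5) or
randomization of the atoms (R\"uschendorf, 2009).

Our purpose is to replace all of these steps by a formula. We shall:
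\begin{itemize}
\item[(i)] verify directly that \eqref{E:main} holds if, for almost every $t$,
\[
C_t(a,b)=\sup_{x,y}\Bigl\{\partial_t D(x,t,y)
-\bigl(\partial_t D(x,t,1)-a\bigr)^+
-\bigl(\partial_t D(1,t,y)-b\bigr)^+\Bigr\},
\]
where $x$ and $y$ run over the rationals of $[0,1]$;
\item[(ii)] deduce Theorems 4.1, 4.2, 5.1, 5.2 and 5.3 of (Durante et al.,
2007), with no restriction on the copulas involved.
\end{itemize}
The proof of (i) consists of Propositions \ref{P:lift} and \ref{P:env} and
Theorem \ref{T:rep}. Apart from basic properties of the Lebesgue integral, it
takes from analysis only the fundamental theorem of calculus for Lipschitz
functions, which already underlies the statement \eqref{E:main}. It involves no
disintegration, quantile function or compactness argument, and it does not
distinguish between continuous and discontinuous marginals. Moreover, a
countable supremum is measurable, so the family has at no extra cost the Borel
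property that Ruankong and Sumetkijakan (2012) proposed in order to make such
integrals well defined.

Two known ideas are combined here. The supremum has the form of the improved
Fr\'echet lower bound of Tankov (2011), and we show that it is $2$--increasing
by the argument of Topkis (1978) on maxima of supermodular functions. Our
contribution is the resulting proof of \eqref{E:main}. Remarks \ref{R:credit}
and \ref{R:scope} give further attributions.

Section \ref{S:prel} fixes the notation and Section \ref{S:constr} contains the
two constructions on which the proof rests. The representation and the criterion
for compatibility are proved in Section \ref{S:comp}. Fr\'echet classes and
their bounds are the subject of Section \ref{S:fre}.

\section{Preliminaries}\label{S:prel}

We write $\wedge$ for minimum, $\vee$ for maximum, $r^+=r\vee 0$ and
$\partial_t=\partial/\partial t$. A function $C:[0,1]^n\to[0,1]$ is an
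\textit{$n$--copula}, in symbols $C\in\C_n$, if:
\begin{itemize}
\item[(C1)] $C$ is \textit{grounded}, that is, it vanishes when some argument
is $0$;
\item[(C2)] $C(1,\dots,1,u,1,\dots,1)=u$, whatever the position of $u$;
\item[(C3)] $C$ is \textit{$n$--increasing}, that is, its $n$--fold mixed
difference $V_C(R)$ over every box $R\subseteq[0,1]^n$ is non-negative.
\end{itemize}
Copulas are non-decreasing and $1$--Lipschitz in each argument, hence
continuous, and a permutation of the arguments turns a copula into a copula.
Every $2$--copula lies between the $2$--copulas $W_2(a,b)=(a+b-1)^+$ and
$M_2(a,b)=a\wedge b$. For these elementary facts, see (Nelsen, 2006). We also
use Lebesgue's theorem:
\begin{itemize}
\item[(L)] a Lipschitz function $f$ on $[0,1]$ is differentiable almost
everywhere, and $f(s)-f(0)=\int_0^s f'(t)\dt$ for every $s\in[0,1]$.
\end{itemize}

Let $\{0,1\}\subseteq S\subseteq[0,1]$. A function $H:S^2\to\mathbb R$ is
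$2$--increasing, on boxes with vertices in $S^2$, exactly when
\begin{equation}\label{E:super}
H(x,y)+H(x',y')\le H(x\wedge x',y\wedge y')+H(x\vee x',y\vee y')
\end{equation}
for all $x,y,x',y'\in S$. Indeed, \eqref{E:super} is an identity if the two
points are comparable, and otherwise it says that $V_H\ge0$ on the box they
span.

Suppose that $H$ is also grounded, and let $F(x)=H(x,1)$ and $G(y)=H(1,y)$ be
its \textit{marginals}. For $x'\le x$, the difference $H(x,y)-H(x',y)$ is
non-decreasing in $y$, so it lies between $0$ and $F(x)-F(x')$. The same applies
to the other argument. Thus $H$ is non-decreasing in each argument and, changing
one argument at a time, we get
\begin{equation}\label{E:lip}
H(x,y)-H(x',y')\le\bigl(F(x)-F(x')\bigr)^+ +\bigl(G(y)-G(y')\bigr)^+
\end{equation}
for all $x,y,x',y'\in S$.

\begin{defn}
The \textit{$2$--marginals} of $D\in\C_3$ are, in this order, the $2$--copulas
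$D(\cdot,\cdot,1)$, $D(\cdot,1,\cdot)$ and $D(1,\cdot,\cdot)$. The
\textit{Fr\'echet class} $\F(C_{12},C_{13},C_{23})$ consists of the $3$--copulas
with $2$--marginals $C_{12},C_{13},C_{23}$, and these three copulas are
\textit{compatible} if the class is not empty. When the middle marginal is left
free, we write $\F(C_{12},C_{23})$.
\end{defn}

Throughout, $C_{ji}(a,b):=C_{ij}(b,a)$ and
$\mathcal P:=\{(1,2,3),(1,3,2),(2,1,3)\}$.

\section{Two ways of building copulas}\label{S:constr}

The first construction is that of Durante et al. (2007). Given $A,B\in\C_2$ and
a family $\mathbf C=\{C_t\}_{t\in[0,1]}$ in $\C_2$, their
\textit{$\mathbf C$--lifting} and \textit{$\mathbf C$--product} are
\begin{align}
(A\star_{\mathbf C}B)(x,s,y)&=\int_0^s
C_t\bigl(\partial_tA(x,t),\partial_tB(t,y)\bigr)\dt,\label{E:lift}\\
(A\ast_{\mathbf C}B)(x,y)&=(A\star_{\mathbf C}B)(x,1,y).
\end{align}
A constant family is denoted by its only member.

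The integrand in \eqref{E:lift} is defined almost everywhere, but it may fail to
be measurable (Ruankong and Sumetkijakan, 2012). We call $\mathbf C$
\textit{admissible} for $(A,B)$ if the integrand is Lebesgue measurable for all
$x,y$; this only says that \eqref{E:lift} makes sense. We call $\mathbf C$ a
\textit{Borel family} if $(t,a,b)\mapsto C_t(a,b)$ is a Borel function. By
composition, a Borel family is admissible for every pair $(A,B)$.

The next statement and its proof are taken from (Durante et al., 2007), and are
included to keep the argument complete.

\begin{prop}\label{P:lift}
If $\mathbf C$ is admissible for $(A,B)$, then $A\star_{\mathbf C}B$ is a
$3$--copula with $2$--marginals $A$, $A\ast_{\mathbf C}B$ and $B$.
\end{prop}
\begin{proof}
Almost everywhere, the integrand equals $0$ if $x=0$ or $y=0$, it equals
$\partial_tA(x,t)$ if $y=1$, and it equals $\partial_tB(t,y)$ if $x=1$. With
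(L), this gives (C1), (C2) and the marginals. Let $x\le x'$, $s\le s'$ and
$y\le y'$. Since $A$ and $B$ are $2$--increasing,
$\partial_tA(x,t)\le\partial_tA(x',t)$ and
$\partial_tB(t,y)\le\partial_tB(t,y')$ for almost every $t$. The mixed
difference of $A\star_{\mathbf C}B$ over $[x,x']\times[s,s']\times[y,y']$ is
therefore
\[
\int_s^{s'}V_{C_t}\bigl([\partial_tA(x,t),\partial_tA(x',t)]\times
[\partial_tB(t,y),\partial_tB(t,y')]\bigr)\dt\ge0.\qedhere
\]
\end{proof}

The second construction produces a copula from a function known only on a grid.
No continuity of any kind is assumed.

\begin{prop}\label{P:env}
Let $\{0,1\}\subseteq S\subseteq[0,1]$, and let $H:S^2\to\mathbb R$ be grounded
and $2$--increasing, with $H(1,1)=1$ and with marginals $F$ and $G$. Then
\begin{equation}\label{E:env}
\widehat H(a,b):=\sup_{x,y\in S}
\bigl\{H(x,y)-(F(x)-a)^+-(G(y)-b)^+\bigr\}
\end{equation}
defines a $2$--copula, and
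\begin{equation}\label{E:interp}
\widehat H(F(x),G(y))=H(x,y)\qquad\text{for all }x,y\in S.
\end{equation}
\end{prop}
\begin{proof}
Denote the expression in braces by $\Phi(a,b;x,y)$. By \eqref{E:lip}, we have
$\Phi(F(x'),G(y');x,y)\le H(x',y')$, and equality holds at $(x,y)=(x',y')$. This
proves \eqref{E:interp}.

From $H(x,y)\le F(x)$ we get $\Phi\le F(x)-(F(x)-a)^+\le a$, and likewise
$\Phi\le b$. At $(x,y)=(0,0)$ and $(x,y)=(1,1)$, the values of $\Phi$ are $0$
and $a+b-1$. Hence $W_2\le\widehat H\le M_2$, which implies (C1) and (C2).

For (C3), note that $\varphi(p,a):=-(p-a)^+=M_2(p,a)-p$ is $2$--increasing on
$[0,1]^2$, and that
\[
\Phi(a,b;x,y)=H(x,y)+\varphi(F(x),a)+\varphi(G(y),b).
\]
Being non-decreasing, $F$ and $G$ commute with $\wedge$ and $\vee$. So, for
$a\le a'$, $b\le b'$ and arbitrary $x,y,x',y'\in S$, inequality \eqref{E:super}
applied to each of the three summands gives
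\begin{align*}
\Phi(a,b';x,y)&+\Phi(a',b;x',y')\\
&\le\Phi(a,b;x\wedge x',y\wedge y')+\Phi(a',b';x\vee x',y\vee y')\\
&\le\widehat H(a,b)+\widehat H(a',b').
\end{align*}
Taking the supremum over $(x,y)$ and over $(x',y')$, we obtain
\[
\widehat H(a,b')+\widehat H(a',b)\le\widehat H(a,b)+\widehat H(a',b').\qedhere
\]
\end{proof}

\begin{rem}\label{R:credit}
Formula \eqref{E:env} is the lower bound of Tankov (2011) for copulas with
prescribed values on a set, the set being here $F(S)\times G(S)$. The first two
paragraphs of the proof follow his. He showed that the bound is a copula when
the set is compact and increasing, and weaker sufficient conditions were given
by Bernard et al. (2012, 2013). Extensions of subcopulas, including the extremal
ones, were studied by Carley (2002) and de Amo et al. (2012). In view of these
works, we claim no novelty for the statement of Proposition \ref{P:env}. The
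last paragraph of the proof is the argument by which Topkis (1978) showed that
supermodularity on a lattice survives maximization over some of the variables.
\end{rem}

\section{Compatibility of three bivariate copulas}\label{S:comp}

We now show that every $3$--copula is a lifting. Put $Q=\mathbb Q\cap[0,1]$.

\begin{thm}\label{T:rep}
Let $A,B\in\C_2$ and $D\in\F(A,B)$. Then $D=A\star_{\mathbf C}B$ for a Borel
family $\mathbf C$. For almost every $t$, one may take $C_t=\widehat{H_t}$,
where
\begin{equation}\label{E:Ht}
H_t(x,y)=\partial_tD(x,t,y),\qquad x,y\in Q.
\end{equation}
\end{thm}
\begin{proof}
By (L), there is a Borel set $E\subseteq(0,1)$ of measure $1$ on which the
countably many derivatives \eqref{E:Ht} all exist. For $t\in E$,
\[
H_t(x,y)=\lim_{n\to\infty}n\bigl[D(x,t+\tfrac1n,y)-D(x,t,y)\bigr].
\]
As functions of $(x,y)$, these quotients are grounded, equal to $1$ at $(1,1)$
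and $2$--increasing, by (C1), (C2) and (C3) for $D$. The three properties pass
to the limit, so Proposition \ref{P:env} applies to $H_t$ with $S=Q$.

Set $C_t=\widehat{H_t}$ for $t\in E$, and $C_t=W_2$ otherwise. This family is
Borel, since each $t\mapsto H_t(x,y)$ is Borel on $E$ and the supremum in
\eqref{E:env} is countable. The marginals of $H_t$ are $\partial_tA(x,t)$ and
$\partial_tB(t,y)$. Hence \eqref{E:interp} and (L) give, for $x,y\in Q$ and
$s\in[0,1]$,
\[
(A\star_{\mathbf C}B)(x,s,y)=\int_0^sH_t(x,y)\dt=D(x,s,y).
\]
By Proposition \ref{P:lift}, $A\star_{\mathbf C}B$ is a copula. Thus both sides
are continuous, and they agree on all of $[0,1]^3$.
\end{proof}

The theorem can be applied with any of the three variables in the middle. If
$D\in\F(C_{12},C_{13},C_{23})$ and $(i,j,k)\in\mathcal P$, then the $3$--copula
$(u_i,u_j,u_k)\mapsto D(u_1,u_2,u_3)$ belongs to $\F(C_{ij},C_{jk})$. So there
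are Borel families $\mathbf C_1,\mathbf C_2,\mathbf C_3$ such that
\begin{equation}\label{E:three}
D(\mathbf u)=(C_{ij}\star_{\mathbf C_j}C_{jk})(u_i,u_j,u_k)
\quad\text{for all }(i,j,k)\in\mathcal P,\ \mathbf u\in[0,1]^3.
\end{equation}
This yields Theorems 4.1 and 4.2 of (Durante et al., 2007).

\begin{thm}\label{T:comp}
For $C_{12},C_{13},C_{23}\in\C_2$, the following are equivalent:
\begin{itemize}
\item[(a)] $C_{12}$, $C_{13}$ and $C_{23}$ are compatible;
\item[(b)] there are families $\mathbf C_1,\mathbf C_2,\mathbf C_3$, admissible
for the respective pairs, with
\[
C_{12}=C_{13}\ast_{\mathbf C_3}C_{32},\quad
C_{13}=C_{12}\ast_{\mathbf C_2}C_{23},\quad
C_{23}=C_{21}\ast_{\mathbf C_1}C_{13};
\]
\item[(c)] $C_{13}=C_{12}\ast_{\mathbf C}C_{23}$ for some admissible family
$\mathbf C$.
\end{itemize}
In (b) and (c), the families can be taken to be Borel.
\end{thm}
\begin{proof}
If (a) holds, setting $u_j=1$ in \eqref{E:three} gives (b) with Borel families.
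Condition (c) is part of (b). If (c) holds, then $C_{12}\star_{\mathbf C}C_{23}$
has the three required marginals, by Proposition \ref{P:lift}.
\end{proof}

Since $W_2\le C_t\le M_2$ and constant families are admissible, we also recover
the following bounds.

\begin{cor}\label{C:bounds}
Among the $2$--copulas $C_{13}$ that are compatible with given $C_{12}$ and
$C_{23}$, the smallest is $C_{12}\ast_{W_2}C_{23}$ and the largest is
$C_{12}\ast_{M_2}C_{23}$.
\end{cor}

\begin{exmp}
The formula applies unchanged when there are atoms. Let
\[
D(x,s,y)=\tfrac12M_2(x\wedge y,s)+\tfrac12W_2(x\wedge y,s).
\]
This is the average of the distribution functions of $(U,U,U)$ and
$(1-U,U,1-U)$, with $U$ uniform on $[0,1]$. For irrational $t$, the marginals of
$H_t$ take exactly the values $0,\frac12,1$, and $H_t$ is their minimum.
Therefore
\[
C_t(a,b)=\max\bigl\{0,\ a+b-1,\ \tfrac12-(\tfrac12-a)^+-(\tfrac12-b)^+\bigr\}.
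\]
The constant family $M_2$ represents the same $D$, so the family in
\eqref{E:main} need not be unique.
\end{exmp}

\begin{rem}
The family of Theorem \ref{T:rep} is, almost everywhere, the smallest one that
represents $D$. Suppose that $D=A\star_{\mathbf C'}B$ with $\mathbf C'$
admissible, and let $F_t,G_t$ be the marginals of $H_t$. Integrable functions
with the same integral over every interval $[0,s]$ agree almost everywhere. So,
for almost every $t$, we have $C'_t(F_t(x),G_t(y))=H_t(x,y)$ for all $x,y\in Q$.
For such $t$, inequality \eqref{E:lip} applied to $C'_t$ shows that $C'_t(a,b)$
dominates every term of the supremum defining $\widehat{H_t}(a,b)$.
\end{rem}

\begin{rem}\label{R:scope}
Durante et al. (2007) attribute the equivalence of (a) and (c), and Corollary
\ref{C:bounds}, to Dall'Aglio (1959). Restricting to rational arguments is the
familiar first step in the construction of conditional distributions
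(Billingsley, 1995, section 33). The remaining steps of that construction are
not needed here, because Proposition \ref{P:env} requires neither right
continuity nor a measure. Versions of \eqref{E:main} in higher dimensions are
given in (Ansari and R\"uschendorf, 2021). Our proof does not cover them, since
supermodularity does not imply (C3) for $n\ge3$; compare (Lux and Papapantoleon,
2017).
\end{rem}

\section{Fr\'echet classes and their bounds}\label{S:fre}

It remains to read off the results on Fr\'echet classes. We begin with Theorems
5.1 and 5.2 of (Durante et al., 2007).

\begin{thm}\label{T:class}
Let $C_{12},C_{13},C_{23}\in\C_2$ and $D\in\C_3$.
\begin{itemize}
\item[(a)] $D\in\F(C_{12},C_{23})$ if, and only if,
$D=C_{12}\star_{\mathbf C}C_{23}$ for some admissible family $\mathbf C$. The
pointwise smallest and largest members of this class are
$C_{12}\star_{W_2}C_{23}$ and $C_{12}\star_{M_2}C_{23}$.
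\item[(b)] $D\in\F(C_{12},C_{13},C_{23})$ if, and only if, \eqref{E:three} holds
for some admissible families $\mathbf C_1,\mathbf C_2,\mathbf C_3$.
\end{itemize}
In both parts, the families can be taken to be Borel.
\end{thm}
\begin{proof}
Necessity, with Borel families, is Theorem \ref{T:rep} and its consequence
\eqref{E:three}. Sufficiency follows from Proposition \ref{P:lift}. In (b), the
triple $(1,2,3)$ supplies the marginals $C_{12}$ and $C_{23}$, and the triple
$(1,3,2)$ supplies $C_{13}$. Finally, the two liftings named in (a) belong to
the class by Proposition \ref{P:lift}, and they bound it because
$W_2\le C_t\le M_2$.
\end{proof}

The last result is Theorem 5.3 of the same paper. For $K\in\C_2$ and
$(i,j,k)\in\mathcal P$, put
\begin{align*}
I^K_{ijk}(\mathbf u)&=(C_{ij}\star_KC_{jk})(u_i,u_j,u_k),\\
J^K_{ijk}(\mathbf u)&=I^K_{ijk}(\mathbf u)+C_{ik}(u_i,u_k)
-(C_{ij}\ast_KC_{jk})(u_i,u_k).
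\end{align*}

\begin{thm}\label{T:bounds}
If $D\in\F(C_{12},C_{13},C_{23})$, then, pointwise on $[0,1]^3$,
\[
\max_{(i,j,k)\in\mathcal P}\bigl(I^{W_2}_{ijk}\vee J^{M_2}_{ijk}\bigr)
\le D\le
\min_{(i,j,k)\in\mathcal P}\bigl(I^{M_2}_{ijk}\wedge J^{W_2}_{ijk}\bigr).
\]
\end{thm}
\begin{proof}
Fix $\mathbf u$ and $(i,j,k)$. Let $\{C_t\}$ be the family $\mathbf C_j$ of
\eqref{E:three}, and put
$z(t)=\bigl(\partial_tC_{ij}(u_i,t),\partial_tC_{jk}(t,u_k)\bigr)$. Using
\eqref{E:three} at $\mathbf u$, and again with $u_j$ replaced by $1$, we find
\[
D(\mathbf u)=\int_0^{u_j}C_t(z(t))\dt
=C_{ik}(u_i,u_k)-\int_{u_j}^1C_t(z(t))\dt.
\]
As $W_2\le C_t\le M_2$, the first expression for $D(\mathbf u)$ lies between
$I^{W_2}_{ijk}(\mathbf u)$ and $I^{M_2}_{ijk}(\mathbf u)$, and the second lies
between $J^{M_2}_{ijk}(\mathbf u)$ and $J^{W_2}_{ijk}(\mathbf u)$.
\end{proof}

\end{document}
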